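# On the deterministic parallel complexity of conditional ϵ–subgradients and of convex minimization from exact function values

Claude

*Autonomous unpublished manuscript*

We study how many rounds of $N$ simultaneous exact evaluations a deterministic method needs on convex 1–Lipschitz functions of $n$ variables. Put $k=n/\ln(n(N+1))$ and assume that $k\ge10^4$. Computing one conditional ϵ–subgradient with respect to the unit ball takes $\Theta(n\ln(1/\epsilon)/\ln(N+1))$ rounds if $k^{-A}\le\epsilon\le1/4$, where $A$ is fixed. Minimizing over the ball to accuracy ϵ takes $\Theta(n/(\epsilon^2\ln(N+1)))$ rounds if $k^{-1/2}\le\epsilon\le1/32$ and $N\ge16\log_2^2(1/\epsilon)$. Moreover, every fixed finite–difference formula for a conditional $\frac14$–subgradient has exponentially many nodes. The lower bounds come from an adversary that answers each round by solving an optimal transport problem.

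**Keywords:** conditional ϵ–subgradient, derivative–free optimization, parallel complexity, optimal transport.

## 1. Introduction

The gradient of a smooth function can be approximated from $n+1$ values, all computed at the same time. For a nondifferentiable convex function, Baghdadi [2] proposed a substitute: a conditional ϵ–subgradient, obtained from finitely many values by the algorithm of Shor [17, §1.3]. He proved that the resulting minimization method converges and left its implementation for later work. In this paper we ask whether such a substitute can be computed in parallel, as a gradient can. We show that a deterministic method gains only a factor of order $\ln N$ from $N$ processors, over a wide range of parameters. We also obtain the corresponding result for minimization itself, by any deterministic method.

Let $B(x,r)$ be the closed Euclidean ball with centre $x$ and radius $r$, and put $B=B(0,1)$. Let $\mathcal F_n$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz constant 1. The following notion is taken from [4, §I.10].

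DEFINITION 1.1 *A vector $v$ is a conditional ϵ–subgradient of $f$ at $x\in\Omega$ with respect to $\Omega$, written $v\in\partial^\Omega_\epsilon f(x)$, if*
$$f(y)-f(x)\ge\langle v,y-x\rangle-\epsilon\quad\text{for all }y\in\Omega .$$

DEFINITION 1.2 *A deterministic method with $N$ processors works in rounds. In each round it selects at most $N$ points of $\mathbb R^n$, as an arbitrary function of the values seen in earlier rounds, and receives the exact values of $f$ at these points.*

*We denote by $R_{\rm sub}(n,N,\epsilon)$ the least number of rounds in which such a method finds an element of $\partial^B_\epsilon f(0)$ for every $f\in\mathcal F_n$. We denote by $R_{\min}(n,N,\epsilon)$ the least number of rounds in which it finds $x\in B$ with $f(x)\le\min_Bf+\epsilon$ for every $f\in\mathcal F_n$.*

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
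$$\Lambda=\ln(N+1),\qquad k=\frac{n}{\ln(n(N+1))}.$$
For $k\ge10^4$ we shall prove (Theorems 3.1 and 4.1) that
$$R_{\rm sub}=\Theta\Big(\frac{n\ln(1/\epsilon)}{\Lambda}\Big)\quad\text{if }k^{-A}\le\epsilon\le\tfrac14,\ A\text{ fixed},$$
$$R_{\min}=\Theta\Big(\frac{n}{\epsilon^2\Lambda}\Big)\quad\text{if }k^{-1/2}\le\epsilon\le\tfrac1{32},\ N\ge16\log_2^2(1/\epsilon).$$

For example, let $N=n^a$ and $\epsilon=n^{-b}$ with fixed $a,b>0$. Then one conditional ϵ–subgradient takes $\Theta(n)$ rounds, however large $a$ is. If $b\ge1/2$, we show that minimization takes at least of order $n^2/\ln^2n$ rounds and at most of order $n^2\ln n$ rounds. We also show that, for $\epsilon\le1/4$, a conditional ϵ–subgradient cannot be computed in one round unless $N$ is exponential in $n$. This holds for any placement of the nodes and any way of combining the values.

Randomization changes the picture. Lee, Sidford and Vempala [10] compute a conditional ϵ–subgradient, with high probability, in one round of $2n$ evaluations. Hence randomized minimization takes $O(\epsilon^{-2})$ such rounds. Deterministic formulas are available in the plane: Khan and Yuan [8] obtain a subgradient from four directional derivatives, and show that their formula fails for $n=3$.

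It should be noted that the lower bounds for exact values known to us count evaluations, not rounds. Protasov [15] minimizes with $O(n^2\ln n\ln(1/\epsilon))$ evaluations. Kerger [7] proved that $\Omega(n^2/\ln n)$ evaluations are needed at accuracy of order $n^{-1/2}$, and Zhang et al. [18] obtained lower bounds for randomized methods. Such bounds say nothing about rounds once $N\ge n^2$. Lower bounds on rounds were proved by Nemirovski [11] and by Bubeck et al. [3]. They concern subgradient oracles, for which $O(\min\{\epsilon^{-2},n\ln(1/\epsilon)\})$ sequential calls already suffice. For functions of one variable, parallel search was analysed by Karp and Miranker [6].

Our main tool is Lemma 3.1. It answers a whole round with exact values while leaving a large set of admissible subgradients at every queried point. Its proof adapts the variational construction of power diagrams with prescribed cell measures [1]. We also borrow successive random directions from [11], repetition on smaller scales from [12], and the use of Urysohn's inequality in this context from [7].

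The paper is organized as follows. In §2 we give a procedure for the problem solved by Shor's algorithm. The complexity of a conditional ϵ–subgradient is established in §3, and that of minimization in §4. Some remarks are collected in §5.

## 2. A result concerning Shor's problem

Shor's problem is to approximate a subgradient of $f$ at some point close to a given point $x$. The procedure below works coordinatewise on rapidly decreasing scales, in the spirit of [17, §1.3] and of lexicographic differentiation [13]. It improves its estimate progressively, which will be important in §4.

PROPOSITION 2.1 *Let $f\in\mathcal F_n$, $x\in\mathbb R^n$, $\delta>0$, and let $L\ge1$ be an integer. There is a deterministic procedure of $7nL$ steps, each using two values of $f$, with the following properties.*

*(i) There exist $z\in B(x,\delta)$ and $g\in\partial f(z)$ such that, for each $l=1,\dots,L$, the first $7nl$ steps produce a vector $v^{(l)}$ with $\|v^{(l)}-g\|\le2^{-l}$.*

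*(ii) With $N$ processors, any $m$ consecutive steps take at most $C(1+m/\Lambda)$ rounds. They take one round if $N\ge4^m$.*

PROOF. Put
$$\tau_l=2^{-l}/\sqrt n,\qquad\gamma=\tau_L/2,\qquad t_m=(\delta/2)(\gamma/2)^m .$$
Let $\nu$ be the probability measure on $\mathbb R$ with density $\sqrt n/(\pi(1+ns^2))$. We maintain a point, initially $y_0=x$, and intervals $I_1,\dots,I_n$, initially all equal to $[-1,1]$.

Step $m=0,1,\dots$ acts on one coordinate $i$, with $I_i=[a,b]$. It computes
$$\sigma=\frac{f(y_m+t_me_i)-f(y_m-t_me_i)}{2t_m}$$
and the point $\sigma'$ of $[a,b]$ nearest to $\sigma$. If $\nu([a,\sigma'])\le\nu([\sigma',b])$, it sets $I_i=[a,\sigma']$ and $y_{m+1}=y_m-t_me_i$. Otherwise it sets $I_i=[\sigma',b]$ and $y_{m+1}=y_m+t_me_i$.

The steps are grouped into passes $l=1,2,\dots$. Pass $l$ visits $i=1,\dots,n$ in turn. It makes one step on coordinate $i$, and then repeats steps on this coordinate as long as $I_i$ is longer than $\tau_l$. At the end of the pass, $v^{(l)}$ is the vector of midpoints of the intervals. The procedure stops after $7nL$ steps.

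Let $z$ be the last point, and take any $g\in\partial f(z)$. Then $\|z-x\|\le\delta$ and $\|z-y_{m+1}\|\le\gamma t_m$ for all $m$. If $y_{m+1}=y_m+t_me_i$, then
$$f(y_m-t_me_i)\ge f(z)+\langle g,y_m-t_me_i-z\rangle\ge f(y_m+t_me_i)-2t_mg_i-2\gamma t_m,$$
so that $g_i\ge\sigma-\gamma$. In the other case we get $g_i\le\sigma+\gamma$ in the same way. By induction,
$$\operatorname{dist}(g_i,I_i)\le\gamma\quad\text{for all }i\text{ and at all times.}\tag{2.1}$$
Hence $\|v^{(l)}-g\|\le\sqrt n\,(\tau_l/2+\gamma)\le2^{-l}$ when a pass $l\le L$ ends.

We now count the steps in passes $1,\dots,l$, where $l\le L$. Before a repeated step on coordinate $i$, the interval $I_i$ is longer than $\tau_l$. By (2.1), it contains an interval of length $\tau_l$ lying within distance $1/\sqrt n$ of $g_i$. Therefore
$$\nu(I_i)\ge\frac{2^{-l}}{3\pi(1+ng_i^2)}.$$
Each step on coordinate $i$ at least halves $\nu(I_i)$. So there are at most $l+\log_2(3\pi(1+ng_i^2))$ repeated steps on this coordinate, and at most $l$ other steps. Since $\|g\|\le1$, concavity gives $\sum_i\log_2(1+ng_i^2)\le n$. The total is at most $n(2l+\log_23\pi+1)<7nl$, which proves (i).

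Each step has one of four outcomes, given by the sign of the move and by whether the next step stays on the same coordinate. The points used in a step depend only on the outcomes of the earlier steps. Thus fewer than $4^m$ points can occur in the next $m$ steps, and they can all be evaluated in advance. For $N\ge4$, one round therefore performs $\lfloor\log_4N\rfloor$ steps. For $N\le3$, one step takes at most two rounds. This proves (ii). ∎

As in [2, Proposition 2.1], we obtain a conditional ϵ–subgradient.

COROLLARY 2.1 *Let $f\in\mathcal F_n$ and $0<\epsilon\le1/4$. An element of $\partial_\epsilon^{B(x,2)}f(x)$ can be computed in at most $C(1+n\ln(1/\epsilon)/\Lambda)$ rounds, and in one round if $N\ge\epsilon^{-Cn}$.*

PROOF. The vector $g$ of Proposition 2.1 satisfies
$$f(y)\ge f(x)+\langle g,y-x\rangle-2\delta\quad\text{for all }y\in\mathbb R^n.\tag{2.2}$$
Take $\delta=\epsilon/4$ and $L=\lceil\log_2(4/\epsilon)\rceil$. Replacing $g$ by $v^{(L)}$ costs at most $\epsilon/2$ on $B(x,2)$. ∎

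## 3. Complexity of a conditional ϵ–subgradient

Our first main result shows that, in a wide range of parameters, the advance evaluation used in §2 is the best possible use of the processors.

THEOREM 3.1 *Let $n\ge3$, $N\ge1$ and $0<\epsilon\le1/4$. Suppose that a deterministic method with $N$ processors finds an element of $\partial_\epsilon^Bf(0)$ in $R$ rounds for every $f\in\mathcal F_n$. Then*
$$(N+1)^{R/n}\ge\min\Big\{\frac1{2\epsilon},\ \sqrt{\frac{n}{32\ln(2NR+2)}}\Big\}.\tag{3.1}$$
*In particular, $R=1$ requires $2N+2\ge e^{n/128}$. Moreover, if $A>0$, $k\ge10^4$ and $\epsilon\ge k^{-A}$, then*
$$\min\Big\{\frac12,\frac1{4A}\Big\}\frac{n\ln(1/\epsilon)}{\Lambda}\le R_{\rm sub}(n,N,\epsilon)\le C\,\frac{n\ln(1/\epsilon)}{\Lambda}.\tag{3.2}$$

To prove Theorem 3.1, we need some notation and two lemmas.

A *table* is a nonempty finite family of entries $(x_i,w_i)\in\mathbb R^n\times\mathbb R$. Its *envelope* is the convex function
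$$\psi(g)=\max_i\big(\langle g,x_i\rangle-w_i\big).$$
For a linear subspace $H\ne\{0\}$, let $\mu_H$ be the uniform probability measure on $B\cap H$. The *cell* of entry $i$ in $H$ is the compact convex set
$$C_i=\{g\in B\cap H\mid\langle g,x_i\rangle-w_i=\psi(g)\}.$$
For $g\in B\cap H$ we have
$$g\in C_i\iff w_i+\langle g,x_{i'}-x_i\rangle\le w_{i'}\quad\text{for every entry }i'.\tag{3.3}$$
Thus the cell consists of the subgradients at $x_i$ that the table still allows.

LEMMA 3.1 *Let a table with envelope $\psi$ and a subspace $H$ be given. Let $y_1,\dots,y_m\in\mathbb R^n$, $b_1,\dots,b_m\in[-\infty,\infty)$ and $0<q<1/m$. Then there exist real numbers $w_i\ge b_i$ such that, after the entries $(y_i,w_i)$ are added:*

*(i) the new envelope exceeds $\psi$ on a set of $\mu_H$–measure at most $mq$;*

*(ii) the cell of $(y_i,w_i)$ has $\mu_H$–measure at least $q$ whenever $w_i>b_i$.*

PROOF. For $w\in\mathbb R^m$, let $\psi_w$ be the envelope of the enlarged table, and put
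$$\Phi(w)=\int\psi_w\,d\mu_H+q\sum_{i=1}^mw_i .$$
Let $M=\max_i\|y_i\|+\max_B|\psi|$ and $\omega=\max\{0,-\min_iw_i\}$. Then $\psi_w\ge\omega-M$ on $B$, and so
$$\Phi(w)\ge-M+(1-mq)\,\omega+q\sum_i\max\{w_i,0\}.$$
Hence the continuous function $\Phi$ is coercive. Let $w$ minimize it subject to $w_i\ge b_i$ for all $i$.

Increasing all the $w_i$ at the same rate is feasible. By dominated convergence, the derivative of $\Phi$ in this direction is $mq-\mu_H\{\psi_w>\psi\}$. It is nonnegative, which gives (i).

If $w_i>b_i$, then decreasing $w_i$ alone is feasible. The derivative in this direction is $\mu_H(C_i)-q$, where $C_i$ is the cell of $(y_i,w_i)$. This gives (ii). ∎

By (i), an old cell loses measure at most $mq$ when the new entries are added.

LEMMA 3.2 *Let $\dim H=d$ with $d-2\ge n/4$, and let $u$ be uniformly distributed on the unit sphere of $H$.*

*(i) For $g\in B$ and $\lambda>0$ we have $\mathbb E\,e^{\lambda\langle g,u\rangle}\le e^{2\lambda^2/n}$.*

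*(ii) Let $D\subset B\cap H$ be compact and convex, with $\mu_H(D)\ge\theta^d$ and $\theta>0$. Then*
$$\mathbb P\Big\{\min_{g\in D}\langle g,u\rangle>-\theta/2\Big\}\le e^{-n\theta^2/32}.$$

PROOF. Every 1–Lipschitz function $F$ on the unit sphere of $H$ satisfies
$$\mathbb E\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/(2(d-2))}$$
(see [9, Chapter 2]). This gives (i). By Markov's inequality, it also gives $\mathbb P\{F-\mathbb EF\ge t\}\le e^{-nt^2/8}$ for $t>0$.

Urysohn's inequality [16, (7.21)] states that $\mathbb E\max_{g\in D}\langle g,u\rangle\ge\mu_H(D)^{1/d}$. Hence the 1–Lipschitz function $F(u)=\min_{g\in D}\langle g,u\rangle$ has mean at most $-\theta$. Taking $t=\theta/2$ gives (ii). ∎

PROOF OF THEOREM 3.1. Start with the table consisting of the entry $(0,0)$, and take $H=\mathbb R^n$. Answer round $t$ by Lemma 3.1, with all $b_i=-\infty$ and
$$q=q_t=(N+1)^{-t}.$$
After round $t$, every cell has measure at least $q_t$. For a new cell this is part (ii) of the lemma. For an old cell it follows by induction, since $q_{t-1}-Nq_t=q_t$.

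After $R$ rounds the method returns a vector $v$. There are at most $NR+1$ cells, each of measure at least $\theta^n$, where $\theta=(N+1)^{-R/n}$. Suppose that (3.1) fails. Then
$$\theta>2\epsilon\qquad\text{and}\qquad2(NR+1)e^{-n\theta^2/32}<1 .$$
By Lemma 3.2(ii), there is a unit vector $u$ such that every cell meets both half-spaces $\{g\mid\langle g,\pm u\rangle\le-\theta/2\}$. Replacing $u$ by $-u$ if necessary, we may assume that $\langle v,u\rangle\ge0$.

Choose $g_i\in C_i$ with $\langle g_i,u\rangle\le-\theta/2$, and define
$$a_i(x)=w_i+\langle g_i,x-x_i\rangle,\qquad f=\max_ia_i .\tag{3.4}$$
Then $f\in\mathcal F_n$. By (3.3), $f(x_i)=w_i$ for every entry, so the method returns $v$ when applied to $f$. Also $f(0)=0$, and hence $a_i(0)\le0$ for all $i$. Consequently
$$f(u)-f(0)\le\max_i\langle g_i,u\rangle\le-\theta/2<\langle v,u\rangle-\epsilon .$$
This contradicts $v\in\partial_\epsilon^Bf(0)$ and proves (3.1).

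If $R=1$, then (3.1) gives either $N+1\ge2^n$ or $32\ln(2N+2)\ge n/4$. In both cases $2N+2\ge e^{n/128}$.

The upper bound in (3.2) is Corollary 2.1, since $n/\Lambda\ge k\ge1$. For the lower bound, note that $\ln k\ge A^{-1}\ln(1/\epsilon)$. If $R>n^2$, then $R\Lambda\ge n^2\ln2\ge n\ln k$, which suffices. If $R\le n^2$, then $\ln(2NR+2)\le3n/k$, so the square root in (3.1) is at least $\sqrt{k/96}\ge k^{1/4}$. Since also $1/(2\epsilon)\ge\epsilon^{-1/2}$, taking logarithms in (3.1) finishes the proof. ∎

## 4. Complexity of the minimization problem

A minimization method need not compute any subgradients, so Theorem 3.1 does not apply to it directly. Our second main result shows that it nevertheless pays a factor of order $n/\Lambda$.

THEOREM 4.1 *Let $k\ge10^4$ and $0<\epsilon\le1/32$. Then*
$$R_{\min}(n,N,\epsilon)\ge c\,\frac n\Lambda\,\min\Big\{\frac1{\epsilon^2},\ k\Big(1+\frac{\ln(1/\epsilon)}{\ln k}\Big)\Big\},\tag{4.1}$$
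$$R_{\min}(n,N,\epsilon)\le C\,\frac n\Lambda\,\ln\frac1\epsilon\,\min\Big\{\frac1{\epsilon^2},\ n\ln\frac1\epsilon\Big\}.\tag{4.2}$$
*If, in addition, $N\ge16\log_2^2(1/\epsilon)$, then*
$$R_{\min}(n,N,\epsilon)\le C\,\frac{n}{\epsilon^2\Lambda}.\tag{4.3}$$
*Under this condition on $N$, therefore, $R_{\min}=\Theta(n/(\epsilon^2\Lambda))$ for $\epsilon\ge k^{-1/2}$.*

To prove Theorem 4.1, we need two further lemmas. By a *rule* we mean a deterministic way of selecting at most $N$ points in each round. Put
$$T=\Big\lfloor\frac{n}{2\log_2(N+1)}\Big\rfloor,$$
and note that $T\ge n/(6\Lambda)$ when $k\ge10^4$.

LEMMA 4.1 *Let $J$ be an integer with $1\le J\le10^{-4}k$. For every rule with $JT$ rounds there exist a piecewise linear $f\in\mathcal F_n$ and a unit vector $x^*$ such that $f(0)=0$, $f\ge0$ at all points selected by the rule when applied to $f$, and*
$$f(x^*)\le-\frac1{16\sqrt J}.$$

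PROOF. We divide the rounds into $J$ phases of $T$ rounds. At the end of phase $j$ we shall choose a unit vector $u_j\in H_j$, where
$$H_1=\mathbb R^n,\qquad H_{j+1}=H_j\cap u_j^\perp,$$
and we shall *fix* some affine functions. Since $J\le10^{-4}n$, all these subspaces have dimension at least $n/2$ and satisfy the assumption of Lemma 3.2. Put
$$q_0=\frac1{8J},\qquad q_t=q_0(N+1)^{-t},\qquad\lambda=\frac n{64J},\qquad\eta=e^{-n/(2048J)} .$$
The table will have $Q\le n^2N$ entries, and $\eta\le(n(N+1))^{-4}$. Hence $Q\eta\le1/16$.

*The answers.* Start with the entry $(0,0)$. Answer round $t$ of phase $j$ by Lemma 3.1, applied to the whole current table with $H=H_j$ and $q=q_t$. As $b_i$ take the largest value at the new point of the affine functions fixed in earlier phases; in phase 1 take $b_i=-\infty$.

Call a new entry *free* if $w_i>b_i$. The entry $(0,0)$ counts as a free entry of phase 1. Let $m_j$ be the number of free entries of phase $j$.

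Since $Nq_t=q_{t-1}-q_t$, the envelope changes during phase $j$ on a set of $\mu_{H_j}$–measure at most $q_0$. For the same reason, each free entry of this phase ends the phase with a cell $C_i\subset H_j$ satisfying
$$\mu_{H_j}(C_i)\ge q_T\ge\frac{2^{-n/2}}{8J}\ge2^{-n}\ge4^{-\dim H_j}.\tag{4.4}$$
For each such entry we shall choose $g_i\in C_i$ with
$$\langle g_i,u_j\rangle\le-1/8,\tag{4.5}$$
and fix the affine function $a_i$ given by (3.4). We write $j(i)=j$.

*The choice of $u_j$.* Let $\psi_j$ be the envelope at the end of phase $j$. Put
$$S_{ij}=\sum_{j(i)<h\le j}\langle g_i,u_h\rangle,$$
$$P_j=\mu_{H_{j+1}}\{\psi_j>0\}+\sum_{i:\,j(i)\le j}\exp\Big(\lambda\big(S_{ij}-\tfrac1{16}\big)+\frac{2\lambda^2(J-j)}n\Big),$$
where the last sum runs over free entries. Since $\psi_0=0$, we have $P_0=0$. We show by induction that the choices can be made so that
$$P_j\le jq_0+2\eta\,(m_1+\dots+m_j)\le1/4.\tag{4.6}$$

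Assume (4.6) for $j-1$, and answer the rounds of phase $j$. Then
$$\mu_{H_j}\{\psi_j>0\}\le\mu_{H_j}\{\psi_{j-1}>0\}+q_0\le1/4.$$
If some entry had $w_i<0$, then $\psi_j$ would be positive wherever $\langle g,x_i\rangle\ge0$, which is a set of measure at least $1/2$. Therefore
$$w_i\ge0\quad\text{for all entries }i.\tag{4.7}$$
In particular $\psi_j(0)=0$. By convexity, $\psi_j(g)>0$ implies $\psi_j(sg)>0$ for all $s\ge1$.

Let $u$ be uniformly distributed on the unit sphere of $H_j$, and let $d=\dim H_j$. Choose a point according to $\mu_{H_j\cap u^\perp}$. Averaged over $u$, its direction is uniform on the sphere of $H_j$ and is independent of its norm. The norm has distribution function $s^{d-1}$ on $[0,1]$, whereas under $\mu_{H_j}$ it has distribution function $s^d\le s^{d-1}$. It follows that
$$\mathbb E\,\mu_{H_j\cap u^\perp}\{\psi_j>0\}\le\mu_{H_j}\{\psi_j>0\}.\tag{4.8}$$

Now define $Y(u)$ as the sum of the following three quantities:

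- the measure $\mu_{H_j\cap u^\perp}\{\psi_j>0\}$;
- the exponential terms of $P_j$ with $j(i)<j$, computed with $u_j=u$;
- the number of free entries of phase $j$ for which $\min_{g\in C_i}\langle g,u\rangle>-1/8$.

We estimate the first by (4.8) and the second by Lemma 3.2(i). For the third we use (4.4) and Lemma 3.2(ii) with $\theta=1/4$, noting that $e^{-n/512}\le\eta$. This gives
$$\mathbb E\,Y\le P_{j-1}+q_0+m_j\eta<1 .$$
Choose $u_j$ with $Y(u_j)\le\mathbb EY$. The third quantity is an integer, so it vanishes, and (4.5) can be satisfied. Each of the $m_j$ new exponential terms of $P_j$ is at most
$$\exp(-\lambda/16+2\lambda^2J/n)=\eta .$$
Hence $P_j\le Y(u_j)+m_j\eta$, which proves (4.6).

*The function.* Let $f$ be the maximum of all the fixed functions $a_i$. Then $f\in\mathcal F_n$.

For every entry $i'$ we have $a_i(x_{i'})\le w_{i'}$. This follows from (3.3) if $i'$ was in the table when $a_i$ was fixed, and from $w_{i'}\ge b_{i'}$ otherwise. Equality is attained by $a_{i'}$ if $i'$ is free, and by a function fixed earlier if it is not. So $f$ reproduces all the answers. In particular $f(0)=0$, and by (4.7) $f\ge0$ at all selected points.

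The vectors $u_j$ are orthonormal, so $x^*=J^{-1/2}\sum_ju_j$ is a unit vector. Since $P_J<1$, we have $S_{iJ}<1/16$ for every free entry $i$. Moreover, $g_i\in H_{j(i)}$ is orthogonal to $u_h$ for $h<j(i)$. Using $a_i(0)\le0$ and (4.5), we obtain
$$a_i(x^*)\le\langle g_i,x^*\rangle\le\frac{-1/8+1/16}{\sqrt J}=-\frac1{16\sqrt J}.\qquad∎$$

LEMMA 4.2 *Let $J$ be as in Lemma 4.1, let $r=1/(128\sqrt J)$, and let $E\ge1$ be an integer. For every rule with $EJT$ rounds there exist $f\in\mathcal F_n$ with $f(0)=0$ and $x^*\in B(0,2)$ such that $f\ge f(x^*)+r^{2E}$ at all points selected by the rule when applied to $f$.*

PROOF. For $E=1$ this follows from Lemma 4.1. Let $E>1$.

The first $JT$ rounds will be answered by
$$F(x)=\max\{f_1(x),\|x\|-2\}.$$
Values of $F$ are computable from values of $f_1$, so the given rule induces a rule for $f_1$. Take $f_1$ and a unit vector $p$ from Lemma 4.1. Then $F(0)=0$ and $F(p)\le-8r$. At the points of these rounds, $F(x)\ge\max\{0,\|x\|-2\}$.

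With $F$ now determined, the remaining rounds will be answered by
$$f=\max\{F,G\},\qquad G(x)=-4r+r^2f_2\big((x-p)/r\big).$$
This induces a rule for $f_2$. Take $f_2$ and $x_2^*$ from the assertion for $E-1$. Then $f\in\mathcal F_n$, and
$$G(x)\le-4r+r\|x-p\|\le r(\|x\|-3)\le\max\{0,\|x\|-2\}.$$
So $f$ agrees with $F$ at $0$ and at the points of the first $JT$ rounds.

Put $x^*=p+rx_2^*\in B(0,2)$. We have $F(x^*)\le-6r$ and $|G(x^*)+4r|\le2r^2$. Hence $f(x^*)=G(x^*)\le-2r$. At the points of the first $JT$ rounds, $f\ge0\ge f(x^*)+r^{2E}$. At the later points, $f\ge G\ge G(x^*)+r^2r^{2(E-1)}$. ∎

PROOF OF THEOREM 4.1. First we prove (4.1). We regard the output of a method as a point selected in one additional round. Take
$$J=\big\lfloor\min\{10^{-4}k,\ 1/(512\epsilon^2)\}\big\rfloor\ge1 .$$
Then $1/(16\sqrt J)>\epsilon$. By Lemma 4.1, every method with fewer than $JT$ rounds fails on some $f$. Thus
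$$R_{\min}\ge JT\ge c\,(n/\Lambda)\min\{\epsilon^{-2},k\}.\tag{4.9}$$
This is (4.1) when $\epsilon^{-2}\le k$.

Otherwise take $J=\lfloor10^{-4}k\rfloor$, so that $r^{-2}\le2k$ in Lemma 4.2. Applying that lemma and passing to the function $f(2x)/2$, we get $R_{\min}\ge EJT$ whenever $(2k)^E<1/(2\epsilon)$. The largest such integer $E\ge0$ satisfies $E+1\ge\ln(1/(2\epsilon))/\ln(2k)$. Together with (4.9), this proves (4.1).

Next we prove (4.3). We use dual averaging [14], but we do not wait for accurate subgradients: each one is used as soon as a rough estimate exists, and it is refined during the following iterations. Put
$$K=\lceil36/\epsilon^2\rceil,\qquad\alpha=K^{-1/2},\qquad L=\lceil\log_2K\rceil,\qquad\delta=\epsilon/4 .$$
Let $\Pi$ be the Euclidean projection onto $B$. At the beginning of stage $j=1,\dots,K$, compute
$$x_j=\Pi\Big(-\alpha\sum_{i<j}v_i^{(\min\{j-i,L\})}\Big)$$
and start a copy of the procedure of Proposition 2.1 at $x_j$. Here $v_i^{(l)}$ denotes the estimates produced by the copy started at $x_i$. During each stage, every unfinished copy makes $7n$ steps. Hence the required estimates are available in time, and at most $L$ copies run at once.

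Let $g_i$ be the vector that Proposition 2.1(i) associates with the complete run started at $x_i$. Put $s_j=-\alpha\sum_{i<j}g_i$. Since $\Pi$ is nonexpansive,
$$\|x_j-\Pi(s_j)\|\le\alpha\sum_{i<j}2^{-\min\{j-i,L\}}\le\alpha(1+K2^{-L})\le2\alpha .\tag{4.10}$$
The function $W(s)=\max_{x\in B}(\langle s,x\rangle-\|x\|^2/2)$ has the 1–Lipschitz gradient $\Pi$. Therefore
$$W(s_{j+1})\le W(s_j)-\alpha\langle g_j,\Pi(s_j)\rangle+\alpha^2/2.$$
We sum over $j$, and use $W(0)=0$ and $W(s_{K+1})\ge\langle s_{K+1},x\rangle-1/2$ for $x\in B$. This yields
$$\sum_{j=1}^K\langle g_j,\Pi(s_j)-x\rangle\le\frac1{2\alpha}+\frac{\alpha K}2=\sqrt K .$$
By (2.2), (4.10) and convexity, the mean $\bar x$ of $x_1,\dots,x_K$ satisfies
$$f(\bar x)-f(x)\le3/\sqrt K+2\delta\le\epsilon\quad\text{for all }x\in B.$$

Since $L\le4\log_2(1/\epsilon)\le\sqrt N$, each running copy can be given $\lfloor\sqrt N\rfloor$ processors, and $\ln(\lfloor\sqrt N\rfloor+1)\ge\Lambda/2$. By Proposition 2.1(ii), a stage takes at most $Cn/\Lambda$ rounds. This proves (4.3).

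For arbitrary $N$, the copies can take turns within each stage. This costs a factor $L$ and gives the first bound in (4.2).

For the second bound we use the method of centres of gravity. Let $G_1=B$, let $p_j$ be the centroid of $G_j$, and compute $f(p_j)$ and $v_j\in\partial_{\epsilon/2}^{B(p_j,2)}f(p_j)$ by Corollary 2.1. If $v_j=0$, return $p_j$. Otherwise put
$$G_{j+1}=\{x\in G_j\mid\langle v_j,x-p_j\rangle\le0\}.$$
By Grünbaum's theorem [5], each cut multiplies the volume by at most $1-1/e$. Let $x^*$ minimize $f$ on $B$. After $Cn\ln(1/\epsilon)$ cuts, some point $y$ of the set $x^*+(\epsilon/4)(B-x^*)$ has been removed, say by cut $j$. Then
$$f(p_j)\le f(y)+\epsilon/2\le f(x^*)+\epsilon .$$
Returning the best centroid gives (4.2) and finishes the proof of the theorem. ∎

## 5. Remarks on the results

1) For Lipschitz constant $M$ and a ball of radius $\rho$, the theorems hold with $\epsilon$ replaced by $\epsilon/(M\rho)$. By [2, Proposition 2.1], the lower bound (3.1) also applies to Shor's problem, with the corresponding choice of parameters.

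2) Suppose that a method uses at most $b$ random bits and finds an element of $\partial^B_\epsilon f(0)$ with probability greater than $1/2$ for every $f\in\mathcal F_n$. Then (3.1) holds with $2^bN$ in place of $N$. To see this, run all $2^b$ executions side by side, and choose the sign of $u$ so that $\langle v,u\rangle\ge0$ for at least half of their outputs. Hence, for $\epsilon\le1/4$, a one–round method with polynomially many nodes needs $\Omega(n)$ random bits, even with exact values.

3) The lower bounds allow unlimited computation and precision. The upper bounds count rounds of evaluations only. They rely on exact values, since the steps $t_m$ in §2 decrease exponentially.

4) We have not determined the exact order of $R_{\min}$ for $\epsilon$ much smaller than $k^{-1/2}$. For $N=n^a$ and $\epsilon=n^{-b}$ with fixed $a>0$ and $b\ge1/2$, the bounds (4.1) and (4.2) differ by a factor of order $\ln^3n$. Nor have we determined the order of $R_{\rm sub}$ when $\epsilon$ is smaller than every power of $1/k$.
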